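# No Exact MinHash for Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

SimHash and MinHash offer different guarantees for cosine similarity ($\mathcal S$) on binary data. The collision probability of SimHash is an exact function of $\mathcal S$, but similar points are separated with probability of order $\sqrt{1-\mathcal S}$. MinHash reduces this to order $1-\mathcal S$, but its collision probability ranges between $\mathcal S^2$ and $\frac{\mathcal S}{2-\mathcal S}$. We ask whether any hash has both advantages, and prove that none does.

Our first result is a **rigidity** theorem. If the upper and lower collision curves of a hash on binary data meet at even one similarity in $(0,1)$, then the same guarantees can be achieved on all real-valued data. Hence binary data admit no monotone collision curves beyond those of real data. Among such hashes that separate disjoint sets at least half of the time, SimHash is optimal at every similarity.

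Our second result is a **sharp trade-off**. If a hash separates every pair with probability at most $M(1-\mathcal S)$, then its two curves at $s$ are at least $\left(\frac{\pi^2}{2}\gamma-o(1)\right)\left(\frac{\log s}{\log M}\right)^2$ apart, where $\gamma$ is the gain in collision probability from similarity $0$ to similarity $s$. A new 1-bit hash shows that both the rate and the constant $\pi^2/2$ are optimal.

## 1 Introduction

Documents, images and user histories are commonly stored as sets of features, and the sizes of these sets can vary greatly within one collection. Cosine similarity is a standard way to compare sets of different sizes.

**Locality sensitive hashing (LSH)** [12] indexes such data with random functions under which similar points tend to collide. **SimHash** [6] was designed for the cosine of real vectors, and **MinHash** [4] for the resemblance $\mathcal R$ of sets. Shrivastava and Li [18] compared the two through the tight inequality

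$$\mathcal S^2\le\mathcal R\le\frac{\mathcal S}{2-\mathcal S},\tag{1}$$

and showed that MinHash is much better at high similarity, even when judged by cosine.

The slack in (1) has a cost. MinHash separates cosine $S_0$ from cosine $cS_0$ in the worst case only when $c<2S_0/(1+S_0^2)$, whereas SimHash does so for every $c<1$. One might blame this on MinHash having been built for another similarity. *Can a hash designed for the cosine of binary data keep the advantage of MinHash and remove the slack?*

We have not found this question in the literature. The closest work asks whether a prescribed similarity is a collision probability. Charikar [6] gave metric obstructions, and Chierichetti and Kumar [7] characterized the transformations that preserve all collision probabilities. Chierichetti, Kumar, Panconesi and Terolli [8] studied multiplicative approximations of set similarities, including the cosine. These results do not say which *functions* of the cosine can be realized.

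Other work improves on MinHash or interpolates between the two hashes. Christiani and Pagh [9] and Ahle and Knudsen [1] obtain better search exponents with filters tuned to given thresholds and set sizes. Sign stable projections [13] run from SimHash to essentially 1-bit MinHash, but their intermediate collision probabilities were analyzed through bounds and approximations. The lower bound of O'Donnell, Wu and Zhou [15] is compatible with the high similarity behavior of MinHash, so it cannot settle the question.

**Our contribution**: We show that the slack is necessary for every hash family, and we determine how small it can be. Theorem 1 shows that a hash without slack gains nothing from the data being binary. Theorem 2 bounds the slack of any hash that beats the square-root behavior of SimHash, and Theorem 3 matches this bound.

The obstruction comes from the varying set sizes. On sets of one fixed size, MinHash is already exact, since $\mathcal R=\mathcal S/(2-\mathcal S)$.

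## 2 Width Versus Slope

For nonempty $A,B\subseteq\{1,\dots,D\}$, let
$$\mathcal S=\frac{|A\cap B|}{\sqrt{|A||B|}},\qquad \mathcal R=\frac{|A\cap B|}{|A\cup B|}.$$
A *hash family* specifies, for every $D$, a random function $h$ on these sets. Its range and running time are unrestricted, and it may use the size of its input. Write $p(A,B)=\Pr(h(A)=h(B))$ and define
$$L(s)=\inf\{p(A,B):\mathcal S\ge s\},\qquad U(s)=\sup\{p(A,B):\mathcal S\le s\},$$
over all dimensions and all pairs. The best LSH parameters at thresholds $(S_0,cS_0)$ are $p_1=L(S_0)$ and $p_2=U(cS_0)$, and the query exponent is $\rho=\log p_1/\log p_2$.

**Definition**: For $0<s<1$, the *width*, *contrast* and *slope* of the family are, respectively,
$$\omega(s)=U(s^-)-L(s),\qquad \gamma(s)=L(s)-U(0),\qquad \sup_{A\ne B}\frac{1-p(A,B)}{1-\mathcal S}.$$

The width is never negative (Lemma 2). It is zero exactly when $p_1\ge p_2$ at thresholds $(s,cs)$ for all $c<1$. A finite slope gives $\rho=O(1-S_0)$ as $S_0\to1$ with the far threshold and $p_2<1$ fixed. In that regime SimHash has $\rho=\Theta(\sqrt{1-S_0})$.

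| | $L(s)$ | $U(s)$ | Width | Slope |
|---|---|---|---|---|
| SimHash | $1-\frac{\arccos s}{\pi}$ | $1-\frac{\arccos s}{\pi}$ | $0$ | $\infty$ |
| MinHash | $s^2$ | $\frac{s}{2-s}$ | $\frac{s(1-s)^2}{2-s}$ | $2$ |

Call $f:[-1,1]\to[0,1]$ *hashable on real data* if every finite set of real unit vectors, in any dimension, has a random hash with $\Pr(h(x)=h(y))=f(\langle x,y\rangle)$.

## 3 Theoretical Comparisons

### 3.1 Zero Width Analysis

**Theorem 1.** *Suppose that a hash family on binary data has $\omega(s)=0$ for some $s\in(0,1)$. Then there is a function $f$, continuous on $[-1,1)$ and nondecreasing on $[0,1]$, which is hashable on real data and satisfies $L\le f\le U$ on $[0,1]$.*

**Proof:** See Appendix B. $\square$

The hypothesis concerns one threshold and binary inputs. The conclusion covers every threshold and vectors with arbitrary signs and weights.

**Corollary 1.** *A nondecreasing function of $\mathcal S$ is the collision probability of a hash family on binary data if and only if it agrees, at all cosines of binary pairs, with a function hashable on real data.*

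**Proof:** If $p=g(\mathcal S)$ with $g$ nondecreasing, then the width is zero and $L=U=g$ at every attained cosine. Apply Theorem 1. The converse is restriction to normalized binary vectors. $\square$

**Corollary 2.** *Suppose that $\omega(s)=0$ for some $s\in(0,1)$.*

*(a) For $0\le\theta\le\pi/2$,*
$$1-L(\cos\theta)\ge\frac{2\theta}{\pi}\,\bigl(1-U(0)\bigr).$$
*In particular, if $U(0)\le1/2$, then $L$ nowhere exceeds the SimHash curve.*

*(b) Let $m\ge2$ be an integer, and suppose that $L>0$ and $U<1$ on some interval $(s_0,1)$. Then the exponent at thresholds $(\cos\theta,\cos m\theta)$ satisfies $\liminf_{\theta\to0}\rho\ge1/m$.*

**Proof:** See Appendix C. $\square$

SimHash attains both bounds, while the limit in (b) is $1/m^2$ for MinHash. Part (b) concerns one fixed family, so it does not conflict with spherical hashes tuned to the threshold [2].

Part (a) excludes every nonconstant increasing curve with a finite slope at $1$. Examples are $\mathcal S^k$, $\frac{\mathcal S^2}{2-\mathcal S^2}$ and $e^{-k(1-\mathcal S)}$, for any $k>0$.

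### 3.2 Worst Case Width Analysis

The next theorem only needs the family to beat the square-root law by a large constant factor at one similarity.

**Theorem 2.** *For every $s\in(0,1)$ and $\eta>0$ there is $\kappa\in(0,1)$ with the following property. If a hash family satisfies $1-L(1-\delta)\le\kappa\sqrt\delta$ for some $0<\delta\le\kappa$, then*
$$\omega(s)\ge\bigl(2\pi^2\gamma(s)-\eta\bigr)\left(\frac{\log s}{\log\delta}\right)^2.\tag{2}$$
*Consequently, every family of slope at most $M$ satisfies*
$$\omega(s)\ge\left(\frac{\pi^2}{2}\gamma(s)-o(1)\right)\left(\frac{\log s}{\log M}\right)^2,\tag{3}$$
*where the $o(1)$ term depends only on $s$ and $M$ and vanishes as $M\to\infty$.*

**Proof:** See Appendix D. $\square$

The proof attaches a vector to each set size. Small width forces the vectors of nearby sizes to be close. Slope $M$ forces the vectors to be nearly orthogonal once the sizes differ by much more than a factor $M^2$. An inequality of Fejér determines how slowly such vectors can turn.

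### 3.3 A Hash Between MinHash and SimHash

Give each coordinate $i$ an independent Poisson process $\mathcal N_i$ of rate $1$ on $(0,\infty)$. MinHash returns the coordinate of $A$ with the first arrival, which occurs at a time of order $1/|A|$. We instead weight many arrivals, using a window that moves smoothly with $|A|$, and apply SimHash to the weights.

Fix $\beta\in(0,1)$ and an integer $T\ge2$. Let $\psi(x)=\sqrt{2/T}\sin(\pi x/T)$ on $[0,T]$ and $\psi=0$ elsewhere. Put
$$\varphi_u(\tau)=(u\tau)^{-1/2}\,\psi\bigl(\log(u\tau/T^9)\bigr).$$
Let $H$ be a concatenation of $T$ independent MinHashes, independent of the processes. With an independent standard normal $X$ for each arrival and for each value of $H$, define
$$h(A)=\operatorname{sign}\Bigl(\sqrt\beta\sum_{i\in A}\sum_{\tau\in\mathcal N_i}\varphi_{|A|}(\tau)X_{i,\tau}+\sqrt{1-\beta}\,X_{H(A)}\Bigr).\tag{4}$$
Sign stable projections can also be viewed as SimHash applied to randomly weighted data [13]. Here the sine window produces the optimal width.

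**Theorem 3.** *Let $F(s)=\frac12+\frac1\pi\arcsin(\beta s)$ and $M=T^5e^{T/2}$. For large $T$, the 1-bit family (4) has slope at most $M$. For each $s\in(0,1)$, as $T\to\infty$, its contrast tends to $F(s)-F(0)$ and*
$$\omega(s)\le\left(\frac{\pi^2}{2}\,sF'(s)+o(1)\right)\left(\frac{\log s}{\log M}\right)^2.$$

**Tightness** *Since $sF'(s)/(F(s)-F(0))\to1$ as $\beta\to0$, the constant $\pi^2/2$ in (3) cannot be increased for any $s$.*

**Proof:** See Appendix E. $\square$

Taking $\beta$ close to $1$ in Theorem 3, and combining it with (3), gives the cost of approaching the SimHash curve with a finite slope.

**Corollary 3.** *Fix $s\in(0,1)$ and $0<\gamma_0<\frac1\pi\arcsin s$. As $\varepsilon\to0$, the infimum of the slopes of families with $\gamma(s)\ge\gamma_0$ and $\omega(s)\le\varepsilon$ is $\exp(\Theta(1/\sqrt\varepsilon))$.*

## 4 Conclusion

A hash that uses binary structure to beat the square-root law must let its collision probability depend on more than the cosine. This dependence can be reduced, but only at the rate $1/\log^2M$ in the slope $M$.

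Our bounds concern guarantees that hold for all dimensions and set sizes, as (1) does. They do not restrict data structures that treat each size class separately. The constant in (3) is the best one valid for all contrasts, and we have not determined the best constant for each fixed contrast.

## Appendix A: Three Lemmas

We write $\|\cdot\|_r$ for the $L_r$ norm of a random vector, and $\|\cdot\|$ for other Hilbert norms.

Let $\mathcal A$ be the countable collection of nonempty finite unions of intervals $[a,b)\subset[0,\infty)$ with rational endpoints. Sizes and cosines in $\mathcal A$ refer to Lebesgue measure, and $u,v$ denote positive rationals. A *grid* partitions $[0,\infty)$ into intervals (*cells*) of one rational length. A *step function* has bounded support and is constant on the cells of some grid. A *shuffle* permutes finitely many cells of a grid by translations.

**Symmetrization.** Fix $q\ge2$. Let $\Delta$ be the regular simplex centered at $0$ whose $q$ vertices are unit vectors. Distinct vertices have inner product $-1/(q-1)$. If each bucket of a hash is labeled by an independent uniform vertex, the expected inner product of two labels equals the collision probability.

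At stage $n$, identify the cells of length $1/n!$ in $[0,n)$ with coordinates by a uniformly random bijection. Hash the unions of these cells and label the buckets. Label the other members of $\mathcal A$ arbitrarily.

By compactness, a subsequence converges in law to a vertex-valued field $(Z(A))_{A\in\mathcal A}$. Its law is invariant under shuffles, and
$$\mathbb E[Z(A)\cdot Z(B)]=\phi(|A|,|B|,|A\cap B|)\in[L(\mathcal S),U(\mathcal S)],\tag{5}$$
$$\Pr(Z(A)\ne Z(B))\le1-L(\mathcal S),\tag{6}$$
for some function $\phi$. We first choose a subsequence along which the expectations converge, so $\phi$ does not depend on $q$. We realize $Z$ on its product space, where shuffles act as measure-preserving maps.

The first lemma combines an expansion in the style of Schoenberg [17] with a version of the totality theorem of Parthasarathy and Sunder [16].

**Lemma 1.** *There are Hilbert space vectors $w_k(u)$, $k\ge0$, with $\sum_k\|w_k(u)\|^2\le1$, and random vectors $G_u(x)\in L_2$, indexed by step functions with $\|x\|<1$, with the following properties. Put $P_{uv}(t)=\sum_k\langle w_k(u),w_k(v)\rangle t^k$.*

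*(a) $\mathbb E[G_u(x)\cdot G_v(y)]=P_{uv}(\langle x,y\rangle)$. Moreover $L(0)\le P_{uv}(0)\le U(0)$, and $L(t)\le P_{uv}(t)\le U(t^-)$ whenever $u\le v$ and $0<t<\sqrt{u/v}$.*

*(b) Let $C,E\in\mathcal A\cup\{\emptyset\}$ be disjoint, with $|C|+|E|<u$. Then $G_u(1_C/\sqrt u)\in\Delta$ almost surely, and*
$$\|G_u(1_{C\cup E}/\sqrt u)-G_u(1_C/\sqrt u)\|_1\le2\bigl(1-L(1-|E|/u)\bigr).$$

*(c) Fix $u$ and a grid, with normalized cell indicators $e_1,e_2,\dots$. Then $G_u(\sum_ix_ie_i)=\sum_\alpha x^\alpha g_\alpha$, summed over multi-indices. The $g_\alpha$ are orthogonal, with $\|g_\alpha\|_2^2=\binom{|\alpha|}{\alpha}\|w_{|\alpha|}(u)\|^2$, and their joint law is invariant under finite permutations of the cells. For finite $J$, let $\mathcal F_J=\sigma(g_\alpha:\operatorname{supp}\alpha\subseteq J)$. Then*
$$\mathbb E[g_\alpha\mid\mathcal F_J]=0\quad\text{if }\operatorname{supp}\alpha\not\subseteq J.\tag{7}$$

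**Proof:** *Partial sets.* For $|C|<u$, choose $R_j\in\mathcal A$ of measure $u-|C|$ with $\inf R_j\to\infty$. The $L_2$ inner product of $Z(C\cup R_j)$ with any $Z(B)$ is eventually $\phi(u,|B|,|C\cap B|)$. Hence this bounded sequence has a weak limit $Z_u(C)$, independent of the choice of $R_j$, and
$$\mathbb E[Z_u(C)\cdot Z_v(C')]=\phi(u,v,|C\cap C'|).$$
The $\Delta$-valued random vectors form a closed convex set, so $Z_u(C)\in\Delta$.

The difference $Z_u(C\cup E)-Z_u(C)$ is a weak limit of $Z(C\cup E\cup R_j)-Z(C\cup E_j\cup R_j)$, where $E_j,R_j$ are disjoint, escape to infinity, and have measures $|E|$ and $u-|C|-|E|$. The two sets have cosine $1-|E|/u$. By (6) and weak lower semicontinuity, the difference has $L_1$ norm at most $2(1-L(1-|E|/u))$.

*Power series.* Let $Y(C)=\sum_u\lambda_uZ_u(C)$ be a finite linear combination, defined for $|C|$ below the least size $b$ involved. Then $\mathbb E[Y(C)\cdot Y(C')]=\Phi(|C\cap C'|)$, where $\Phi(a)=\sum_{u,v}\lambda_u\lambda_v\phi(u,v,a)$. For disjoint $C,E_1,\dots,E_k$ with $|C|=a$, $|E_i|=\ell$ and $a+k\ell<b$, expanding the square gives
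$$\Bigl\|\sum_{J\subseteq[k]}(-1)^{|J|}Y\Bigl(C\cup\bigcup_{i\in J}E_i\Bigr)\Bigr\|_2^2=\sum_{j=0}^k(-1)^{k-j}\binom kj\Phi(a+j\ell).$$
So all forward differences of $\Phi$ on the rationals are nonnegative. In particular $\Phi$ is nondecreasing and convex, and extends continuously to $[0,b)$.

Bernstein's theorem [19, Chapter IV] states that a continuous function on $[0,b)$ with nonnegative forward differences of all orders $k\ge0$ is a power series with nonnegative coefficients. By polarization,
$$\phi(u,v,a)=\sum_kc_k(u,v)\,(a/\sqrt{uv})^k\qquad(a<\min(u,v)),$$
where each $c_k$ is a positive semidefinite kernel. Write $c_k(u,v)=\langle w_k(u),w_k(v)\rangle$. Since $\phi\le1$, we have $\sum_kc_k(u,u)\le1$. The inequalities in (a) follow from (5) and the continuity of $P_{uv}$.

*Extension.* Put $\Gamma_u(x)=\bigoplus_kw_k(u)\otimes x^{\otimes k}$. The map $\Gamma_u(1_C/\sqrt u)\mapsto Z_u(C)$, over all $u$ and $|C|<u$, preserves inner products. It therefore extends to a linear isometry $V$ on the closed span $\mathcal K$ of these vectors.

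Let $g$ be a step function with rational values in $[0,1]$ and $\int g<u$. Subdividing cells gives sets $C_n$ of measure $\int g$ with $1_{C_n}\to g$ weakly. All tensor powers converge weakly too, so $\Gamma_u(g/\sqrt u)\in\mathcal K$.

For a vector $\tau\perp\mathcal K$, the power series $\langle\tau,\Gamma_u(\sum_{i\le d}x_ie_i)\rangle$ thus vanishes on a dense subset of a small cube $[0,\varepsilon]^d$. All its coefficients vanish. Hence $\mathcal K$ contains each coefficient
$$w_{|\alpha|}(u)\otimes\sum e_{i_1}\otimes\dots\otimes e_{i_{|\alpha|}},$$
where the sum is over the $\binom{|\alpha|}{\alpha}$ words with multiplicities $\alpha$. Define $g_\alpha$ as its image under $V$, and $G_u(x)=V\Gamma_u(x)$. This proves (a), (b) and the expansion in (c).

A shuffle $\sigma$ sends $Z_u(C)$ to $Z_u(\sigma C)$. So $V$ intertwines the two actions of $\sigma$, which gives the invariance in law.

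For (7), take $i\in\operatorname{supp}\alpha\setminus J$ and swap it with each index outside $J\cup\operatorname{supp}\alpha$ in turn. This yields infinitely many orthogonal vectors of equal norm. They all have the same inner product as $g_\alpha$ with any given $\mathcal F_J$-measurable vector in $L_2$. By Bessel's inequality that inner product is zero. $\square$

**Lemma 2.** *For $s\in(0,1)$ we have $\omega(s)\ge0$, and for all $u,v$,*
$$\Bigl(\sum_ks^k\|w_k(u)-w_k(v)\|^2\Bigr)^{1/2}\le\sqrt{2\omega(s)}\left(1+\frac{|\log(u/v)|}{2\log(1/s)}\right).$$

**Proof:** If $s^2<u/v<s^{-2}$, the sum equals $P_{uu}(s)+P_{vv}(s)-2P_{uv}(s)$, which is at most $2\omega(s)$ by Lemma 1(a). Any two sizes can be joined by $1+\lfloor|\log(u/v)|/(2\log(1/s))\rfloor$ such steps. $\square$

For step functions $y,z$ with disjoint supports and $\|y\|<1$, let $G_u'(y,z)$ be the $L_2$ derivative of $G_u(y+\varepsilon z)$ at $\varepsilon=0$. On a common grid,
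$$G'_u(y,z)=\sum_{i,\alpha}z_i\,y^\alpha g_{\alpha+1_i},\tag{8}$$
where $1_i$ is the $i$th unit multi-index.

**Lemma 3.** *Let $t<1$, $\|y\|^2\le t$ and $\|z\|=1$. There are constants $K_t$ and $\Lambda(t,\eta)$, depending only on the indicated parameters, such that:*

*(a) $\mathbb E[G'_u(y,z)\cdot G'_v(y,z)]=P'_{uv}(\|y\|^2)$ and $\|G'_u(y,z)\|_2\le K_t$. If $\|y\|^2+\varepsilon^2\le t$, then*
$$\|G_u(y+\varepsilon z)-G_u(y)-\varepsilon G'_u(y,z)\|_2\le K_t\varepsilon^2.$$

*(b) If $y,z$ are constant on the cells of the grid of length $u$, then for each $\eta>0$, $G'_u(y,z)$ is within $\eta$ in $L_2$ of a random vector bounded by $\Lambda(t,\eta)$.*

**Proof:** Write $c_k=\|w_k(u)\|^2$ and $r=\|y\|^2$.

(a) The increments of $G_u$ and $G_v$ have inner product $P_{uv}(r+\varepsilon^2)-P_{uv}(r)$, which gives the identity. In particular $\|G'_u\|_2^2\le\sup_kkt^{k-1}$. By orthogonality, the remainder has squared norm
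$$\sum_kc_k\bigl((r+\varepsilon^2)^k-r^k-k\varepsilon^2r^{k-1}\bigr)\le\varepsilon^4\sup_k\binom k2t^{k-2}.$$

(b) Use (8) on the grid of length $u/n$, so that $y_i^2\le1/n$. The terms with $|\alpha|=k-1$ have total squared norm $kc_kr^{k-1}$. Choose $m=m(t,\eta)$ so that discarding all $k>m$ costs at most $\eta/3$ in $L_2$.

Among the remaining terms, those where $\alpha$ has an entry at least $2$ have total squared norm at most
$$\sum_{k\le m}kc_k\binom{k-1}2\sum_iy_i^4\le m^3/n.$$
Discard them too. Identifying sets with $0/1$ multi-indices, we are left with $\sum_{1\le|I|\le m}a_Ig_I$, where $\sum_{|I|=k}a_I^2\le1$ for each $k$.

For $n>m$ and $|I|=k\le m$, put
$$Q_I=n^{k/2}\sum_{J\subseteq I}(-1)^{k-|J|}G_u\Bigl(n^{-1/2}\sum_{j\in J}e_j\Bigr)=\sum_{\operatorname{supp}\alpha=I}n^{(k-|\alpha|)/2}g_\alpha.$$
Each argument of $G_u$ here has the form $1_C/\sqrt u$ with $|C|<u$. Thus $|Q_I|\le(2\sqrt n)^k$ by Lemma 1(b). The errors $Q_I-g_I$ are mutually orthogonal, and
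$$\|Q_I-g_I\|_2^2\le\sum_{l>k}c_lk^ln^{k-l}\le k^{k+1}/n.$$
So for a suitable $n=n(t,\eta)$, the vector $Q=\sum_Ia_IQ_I$ is within $2\eta/3$ of $G'_u(y,z)$.

Burkholder's inequality [5], followed by Minkowski's, gives $\|\sum_jd_j\|_4^2\le C_0\sum_j\|d_j\|_4^2$ for martingale differences in Euclidean space, with $C_0$ absolute. Group $\sum_{|I|=k}a_IQ_I$ by the largest element of $I$, then by the second largest, and so on. Once the set $J$ of larger elements is fixed, the groups indexed by the next element $i$ are martingale differences for $\mathcal F_{[i]\cup J}$, by (7). After $k$ applications,
$$\Bigl\|\sum_{|I|=k}a_IQ_I\Bigr\|_4^2\le(4C_0n)^k.$$
Hence $\|Q\|_4$ is bounded in terms of $t$ and $\eta$. Truncating $Q$ at length $\Lambda$ costs at most $\|Q\|_4^2/\Lambda$, which is below $\eta/3$ for large $\Lambda$. $\square$

## Appendix B: Proof of Theorem 1

By Lemma 2, $w_k(u)$ does not depend on $u$. Therefore all $P_{uv}$ equal one power series $P$, and all $G_u$ equal one map $G$. Let $f=P$ on $[-1,1)$ and $f(1)=1$. Lemma 1 gives $L\le f\le U$, continuity and monotonicity. It remains to construct the hash.

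Fix a rational $t\in(0,1)$ and use the grid of length $1$. For a unit vector $b\in\mathbb R^d$, let $x_N(b)$ consist of $N$ consecutive copies of $\varepsilon b$, where $\varepsilon=\sqrt{t/N}$. Then $\langle x_N(b),x_N(b')\rangle=t\langle b,b'\rangle$.

For $b_0=(1,0,\dots,0)$, we have $x_N(b_0)=1_C/\sqrt u$ with $|C|=N$ and $u=N/t$. Because $G=G_u$, Lemma 1(b) gives
$$G(x_N(b_0))\in\Delta.\tag{9}$$

**Step 1: Invariance.** We show that, for every unit $b$ and every bounded Lipschitz $\Psi$,
$$\mathbb E\Psi(G(x_N(b)))-\mathbb E\Psi(G(x_N(b_0)))\to0\qquad(N\to\infty).\tag{10}$$
We use Lindeberg replacement as in [14], with exchangeability in place of independence. By mollification we may assume that $\Psi$ has bounded derivatives up to order three.

Replace the $N$ blocks one at a time. In one replacement, let $y$ consist of the other blocks, and let $J$ be their set of cells. Let $z$ be either $b$ or $b_0$, placed in the current block, and put $X=G(y+\varepsilon z)-G(y)$. Expand $\Psi(G(y)+X)$ around $G(y)$.

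The linear term has mean zero by (7), since $G(y)$ is $\mathcal F_J$-measurable.

By Lemma 3(a), the quadratic term has mean $\frac{\varepsilon^2}2\mathcal B(z,z)+O(\varepsilon^3)$, where
$$\mathcal B(z,z')=\mathbb E\bigl[\nabla^2\Psi(G(y))\bigl(G'(y,z),G'(y,z')\bigr)\bigr].$$
This is a bounded bilinear form on finitely supported vectors outside $J$, invariant under permutations of those cells. Its matrix has a constant diagonal $a$ and a constant off-diagonal $a'$. Its value at the normalized sum of $n$ basis vectors is $a+(n-1)a'$, so boundedness forces $a'=0$. Thus $\mathcal B(z,z)$ is the same for both choices of $z$.

The remainder is $O(\min(|X|^2,|X|^3))$. Apply Lemma 3 to $G=G_1$ and write $X=X_1+X_2$, with $|X_1|\le\varepsilon\Lambda(t,\eta)$ and $\|X_2\|_2\le\eta\varepsilon+K_t\varepsilon^2$. Then
$$\mathbb E\min(|X|^2,|X|^3)\le8\varepsilon^3\Lambda(t,\eta)^3+4(\eta\varepsilon+K_t\varepsilon^2)^2.$$
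As $\eta$ is arbitrary, each replacement changes the expectation by $o(\varepsilon^2)$, uniformly over replacements. Since $N\varepsilon^2=t$, this proves (10).

**Step 2: Rounding.** Let $\Pi$ be the nearest-point projection onto $\Delta$. As $0\in\Delta$, we have $|a-\Pi a|^2\le|a|^2-|\Pi a|^2$ for every vector $a$. Also $\|G(x_N(b))\|_2^2=f(t)$ for every unit $b$. Applying (9) and (10) with $\Psi(a)=|\Pi a|^2$ therefore gives
$$\|G(x_N(b))-\Pi G(x_N(b))\|_2\to0.$$

Now take any finite set of unit vectors. Conditionally on $Z$, hash each $b$ independently to a random vertex of $\Delta$ with mean $\Pi G(x_N(b))$. For $b\ne b'$, the expected inner product of the two vertices tends to $f(t\langle b,b'\rangle)$. It differs from the collision probability by at most $1/(q-1)$.

The collision matrices on a finite set form a compact polytope. Letting $N\to\infty$, then $t\to1$, then $q\to\infty$ shows that $(f(\langle b,b'\rangle))_{b,b'}$ belongs to it. $\square$

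## Appendix C: Proof of Corollary 2

Let $f$ be given by Theorem 1.

(a) Let $X,Y$ be standard Gaussian vectors in $\mathbb R^d$ with coordinatewise correlation $\cos\theta$, where $0<\theta\le\pi/2$. Borell's theorem [3] states that half-spaces minimize $\Pr(X\in E,\,Y\notin E)$ among sets $E$ of a given Gaussian measure $\mu$. For the half-space $\{x_1\le a\}$ this probability is
$$\frac1{2\pi}\int_0^\theta e^{-a^2/(1+\cos\vartheta)}\,d\vartheta.$$
It is concave in $\theta$ and equals $\mu(1-\mu)$ at $\pi/2$. It is therefore at least $\frac{2\theta}\pi\mu(1-\mu)$.

Partition $\mathbb R^d$ by rounding directions to a finite $1/d$-net of the sphere and hashing the net with collision function $f$. Sum the inequality over the parts. It shows that $X,Y$ are separated with at least $2\theta/\pi$ times the probability that two independent Gaussian vectors are separated.

Average over the hash and let $d\to\infty$. The cosines of the rounded pairs converge in probability to $\cos\theta$ and $0$. Hence $1-f(\cos\theta)\ge\frac{2\theta}\pi(1-f(0))$, and $L\le f\le U$ gives (a).

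(b) We have $\rho\ge\log f(\cos\theta)/\log f(\cos m\theta)$ for small $\theta$. If $f(1^-)<1$, this ratio tends to $1$. Otherwise apply the union bound to $m+1$ points spaced at angle $\theta$ on a great circle. It gives $1-f(\cos m\theta)\le m(1-f(\cos\theta))$, and the claim follows from $-\log x\sim1-x$ as $x\to1$. $\square$

## Appendix D: Proof of Theorem 2

Take $q=2$. Since $\omega(s)\ge0$, we may assume $\gamma=\gamma(s)>0$.

**Step 1: Distant sizes are nearly orthogonal.** We claim that for every $\xi>0$, if $\kappa$ is small enough in terms of $s$ and $\xi$, then
$$|P_{uv}(s)-P_{uv}(0)|\le\xi\qquad\text{whenever }v\ge u/\delta.\tag{11}$$

Put $t=(1+s)/2$ and assume $\kappa\le t-s$. Let $r\in[0,s]$ be an integer multiple of $u/v$. Choose disjoint unions $C,E$ of cells of length $u$, with $|C|=rv$ and $|E|=\varepsilon^2v$, where $\delta/2\le\varepsilon^2\le\delta$. This is possible because $\delta v\ge u$.

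Set $y=1_C/\sqrt v$ and $z=1_E/\sqrt{|E|}$. Lemma 1(b) and the hypothesis give $\|G_v(y+\varepsilon z)-G_v(y)\|_1\le2\kappa\sqrt\delta$. By Lemma 3(a),
$$\|G'_v(y,z)\|_1\le3\kappa+K_t\sqrt\kappa.$$
Lemma 3(b) applies to $G'_u(y,z)$. Thus, for any $\eta'>0$,
$$|P'_{uv}(r)|=\bigl|\mathbb E[G'_u(y,z)\cdot G'_v(y,z)]\bigr|\le\Lambda(t,\eta')\,(3\kappa+K_t\sqrt\kappa)+\eta'K_t.$$

The admissible values of $r$ are spaced at most $\kappa$ apart, and $|P''_{uv}|\le2/(1-s)^3$ on $[0,s]$. Choosing first $\eta'$ and then $\kappa$ small makes $|P'_{uv}|\le\xi$ on $[0,s]$. This proves (11).

**Step 2: How slowly vectors can turn.** For each integer $d\ge2$ there is $\xi=\xi(d)>0$ with the following property, for all $\gamma\in[0,1]$. If vectors $(W_j)_{j\in\mathbb Z}$ satisfy $\gamma\le\|W_j\|^2\le1$, and $|\langle W_i,W_j\rangle|\le\xi$ for $|i-j|\ge d$, then
$$\sup_j\|W_{j+1}-W_j\|^2\ge2\gamma\Bigl(1-\cos\frac\pi{d+1}\Bigr)-d^{-3}.\tag{12}$$

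Suppose not, and take counterexamples $W^{(n)},\gamma_n$ with $\xi=1/n$. Along a subsequence, $\gamma_n\to\gamma_*$ and all the limits
$$a_k=\lim_n\frac1n\sum_{j=1}^n\langle W^{(n)}_j,W^{(n)}_{j+k}\rangle$$
exist. The sequence $(a_k)$ is even and positive definite, and it vanishes for $|k|\ge d$. So $\sum_ka_ke^{ikx}$ is a nonnegative trigonometric polynomial of degree at most $d-1$.

Fejér's inequality [10] states that every such polynomial has $|a_1|\le a_0\cos\frac\pi{d+1}$. This contradicts $a_0\ge\gamma_*$ and $2(a_0-a_1)\le2\gamma_*(1-\cos\frac\pi{d+1})-d^{-3}$.

**Step 3: Combining the estimates.** Fix $d$, and take $\kappa$ small enough for (11) with $\xi=\xi(d)$. Put $\ell=\log(1/\delta)$ and $b=\lceil\delta^{-1/d}\rceil$, so that $\log b\le\ell/d+1$. Define
$$W_j=\bigoplus_{k\ge1}s^{k/2}w_k(b^j).$$
Their inner products are $P_{b^ib^j}(s)-P_{b^ib^j}(0)$. By Lemma 1(a) and (11), they satisfy the hypotheses of Step 2. Lemma 2 and (12) give
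$$2\omega(s)\left(1+\frac{\ell/d+1}{2\log(1/s)}\right)^2\ge2\gamma\Bigl(1-\cos\frac\pi{d+1}\Bigr)-d^{-3}.$$
Since $\ell\ge\log(1/\kappa)$, it follows that
$$\frac{\omega(s)\,\ell^2}{\log^2s}\ge4d^2\gamma\Bigl(1-\cos\frac\pi{d+1}\Bigr)-\frac2d-o(1)$$
as $\kappa\to0$ with $s,d$ fixed, uniformly over families.

As $d\to\infty$, the first two terms tend to $2\pi^2\gamma$, uniformly for $\gamma\in[0,1]$. Choosing $d$ large and then $\kappa$ small proves (2).

A family of slope at most $M$, where $M\ge1$, satisfies the hypothesis with $\delta=(\kappa/M)^2$. Since $\eta$ is arbitrary, (3) follows. $\square$

## Appendix E: Proof of Theorem 3

Implied constants may depend on $\beta$. Given the arrivals and $H$, the function (4) is SimHash applied to
$$Y_A=\sqrt\beta\sum_{i\in A}\sum_{\tau\in\mathcal N_i}\varphi_{|A|}(\tau)e_{i,\tau}+\sqrt{1-\beta}\,e_{H(A)},$$
where the vectors $e$ are orthonormal. By the hyperplane formula [11],
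$$p(A,B)=\tfrac12+\tfrac1\pi\,\mathbb E\arcsin\widehat{\mathcal S},$$
where $\widehat{\mathcal S}$ is the cosine of $Y_A$ and $Y_B$. Disjoint sets give orthogonal vectors, so $U(0)=1/2$.

We have $\|\psi\|=1$ and $\|\psi'\|=\pi/T$. The substitution $x=\log\tau$ shows that the functions $\sqrt u\,\varphi_u$ are unit vectors in $L_2(d\tau)$, with
$$\|\sqrt u\,\varphi_u-\sqrt v\,\varphi_v\|\le\frac\pi T\,|\log(u/v)|.\tag{13}$$
Since $0\le\psi\le1$, we also have
$$\varphi_u^2\le T^{-9},\qquad\int\varphi_u\le2T^{9/2}e^{T/2}/u.\tag{14}$$

**Width.** Let $|A|=u$, $|B|=v$ and $\mathcal S>0$. Put
$$\sigma_{AB}=\sum_{i\in A\cap B}\sum_{\tau\in\mathcal N_i}\varphi_u(\tau)\varphi_v(\tau).$$
Its mean is $\mathcal Sr$, where $r=\sqrt{uv}\int\varphi_u\varphi_v\in[0,1]$. Because $|\log(u/v)|\le2\log(1/\mathcal S)$, (13) gives
$$r\ge1-2\pi^2\log^2\mathcal S/T^2.$$
Its variance is $|A\cap B|\int\varphi_u^2\varphi_v^2\le T^{-9}$, by (14).

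By Chebyshev's inequality, outside an event of probability $3T^{-3}$, the variables $\sigma_{AA},\sigma_{BB},\sigma_{AB}$ are within $T^{-3}$ of $1,1,\mathcal Sr$. Then $\widehat{\mathcal S}=\beta\mathcal Sr+O(T^{-3})$, unless $H(A)=H(B)$. That event can only increase $\widehat{\mathcal S}$, and its probability is $\mathcal R^T\le\mathcal S^T$. Therefore
$$F(\mathcal Sr)-O(T^{-3})\le p(A,B)\le F(\mathcal S)+\mathcal S^T+O(T^{-3}).$$

For fixed $s\in(0,1)$, it follows that
$$U(s)\le F(s)+o(T^{-2}),\qquad L(s)\ge F(s)-sF'(s)\frac{2\pi^2\log^2s}{T^2}-o(T^{-2}).$$
Since $L(s)\le U(s)$ and $T=(2+o(1))\log M$, the claims about contrast and width follow.

**Slope.** First let $B=A\cup\{i\}$, with $|A|=u$ and $i\notin A$. The angle between $Y_A$ and $Y_B$ is at most $\pi\|Y_A-Y_B\|/\|Y_A\|$, and $\|Y_A\|\ge\sqrt{1-\beta}$. Separating the new coordinate, the old coordinates and the value of $H$ gives
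$$\sqrt{1-\beta}\,(1-p(A,B))\le\mathbb E\|Y_A-Y_B\|\le\int\varphi_{u+1}+\sqrt u\,\|\varphi_u-\varphi_{u+1}\|+\frac{\sqrt2\,T}{u+1}.$$
The middle term is $O(1/u)$ by (13). With (14), we obtain $1-p(A,B)\le M_0/u$ for some $1\le M_0=O(T^{9/2}e^{T/2})$.

For general $A,B$ with $\mathcal R\ge1/2$, grow each set to $A\cup B$ one element at a time. The union bound gives
$$1-p(A,B)\le M_0\frac{|A\triangle B|}{|A\cap B|}=M_0\frac{1-\mathcal R}{\mathcal R}\le2M_0(1-\mathcal R).$$
The final bound is trivial when $\mathcal R<1/2$. By (1), $1-\mathcal R\le2(1-\mathcal S)$. So the slope is at most $4M_0$, which is at most $M$ for large $T$. $\square$
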